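# The Complexity of Optimal Removal in LP-type Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In sampling with removal, one discards $k$ constraints of an optimization problem in order to improve its solution. The most profitable rule discards those $k$ constraints whose removal makes the optimal value smallest. How expensive is it to follow this rule? For a nondegenerate LP-type problem with $n$ constraints and fixed dimension $\delta$, Matoušek's algorithm from 1995 takes time $O(nk^{\delta})$.

We study this task for fixed $\delta\ge 2$ and for randomized algorithms that may fail with probability $1/3$ and that access the problem through the values of small subproblems. For $n\ge 2(k+\delta)$, we show that $\Theta(nk^{\delta-1})$ such queries are necessary and sufficient, with or without degeneracy. We achieve expected running time $O(nk^{\delta-1}+k^{\delta+1})$ for all LP-type problems, and $O(nk^{\delta-1}+k^{\delta}\log^3k)$ for nondegenerate ones. The latter bound is optimal for $k\log^3k\le n$.

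For $\delta\ge3$, the hyperclique hypothesis implies that the exponent of the term $k^{\delta+1}$ cannot be lowered for degenerate problems. Under this hypothesis, degeneracy therefore costs a factor of $k^{1-o(1)}$ in time when $k=\Theta(n)$, although it costs only a constant factor in queries.

**Keywords and phrases** LP-type problem, violator space, sampling with removal, violated constraints, selection, degeneracy

## 1 Introduction

Suppose that we are given $n$ numbers and may delete $k$ of them, with the goal of making the maximum small. Deleting the current maximum $k$ times takes time $O(nk)$. A classical fact is that the factor $k$ is unnecessary: selection can be done in linear time [1, 9], without finding the $k$ intermediate maxima one after the other.

Taking a maximum is an *LP-type problem* of dimension one. In a general LP-type problem [18], every subset $G$ of a set $H$ of $n$ constraints has a value $\omega(G)$, and this value is determined by at most $\delta$ of the constraints in $G$. Linear programming, smallest enclosing balls and many convex programs are of this form. The *optimal removal problem* asks for a set $K$ of at most $k$ constraints that minimizes $\omega(H\setminus K)$. In this paper, we ask whether the saving known from selection persists in higher dimension, and whether more can be saved.

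The question comes from *sampling with removal*. In chance-constrained optimization, one samples constraints and then discards some of them to lower the cost [2]. Gärtner [10] analyzed optimal removal from a random sample in nondegenerate LP-type problems. Gärtner, Lengler and Szedlák [11], whose work is our starting point, bounded the expected number of violated constraints for arbitrary removal rules. They also pointed out that the role of nondegeneracy is not understood. These results say how good the solution is after the removal. We are concerned with finding the best removal, so our $H$ plays the role of their sample.

The best general algorithm that we are aware of is due to Matoušek [15]. It visits all $O(k^\delta)$ solutions with at most $k$ violated constraints and spends linear time on each, for a total of $O(nk^\delta)$. This is the analogue of deleting maxima one by one. The algorithm needs nondegeneracy, and degeneracy cannot always be removed without increasing $\delta$ [16, 17]. For degenerate problems, the same time bound with a small error probability follows by solving $O(k^\delta)$ random subproblems, in the manner of Clarkson and Shor [7].

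Faster algorithms are known for specific geometric problems, where range searching is available [15]. For example, Chan [3] solves planar linear programming with $k$ violations in expected time $O((n+k^2)\log n)$. Epstein and Silwal [8] study the different task of property testing for LP-type problems.

Throughout, $\delta\ge2$ is fixed and hidden constants depend on it. Our algorithms always return at most $k$ constraints, and their answer is optimal with probability at least $2/3$. Repetition reduces the error. In contrast, Matoušek's algorithm never errs.

In Section 3, Theorem 10, we solve the optimal removal problem for *every* LP-type problem in expected time
$$O(nk^{\delta-1}+k^{\delta+1}).$$
Theorem 12 shows that $O(nk^{\delta-1})$ evaluations of $\omega$ on sets of constant size suffice in expectation, for all $k$. We split the constraints randomly into $O(k)$ groups and solve the problem on every union of $\delta$ groups. Such partitions are familiar from kernelization [4]. The saving comes from the observation that only the unions of $\delta-1$ groups ever have to be tested against all of $H$.

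In Section 4, Theorem 16, we improve the time for nondegenerate problems to
$$O(nk^{\delta-1}+k^{\delta}\log^3k).$$
As in the selection algorithm of Floyd and Rivest [9], we confine the answer to a shrinking band. The difficulty is that there are about $k^\delta$ candidates, and we cannot afford to count the violators of each. Estimating these numbers by plain sampling is also too slow. We therefore compare each candidate with the solution of a random set of constraints that it satisfies. Few different solutions arise in this way, so their violators can be counted exactly. Optimality forces the best candidate to have almost the same violators as its reference solution, and this can be checked from a much smaller sample.

In Section 5, Theorem 18, we prove that $\Omega(nk^{\delta-1})$ queries are necessary if $n\ge2(k+\delta)$, even for nondegenerate problems. Hence exactly one factor of $k$ can be saved. Theorem 19 gives the lower bound $\Omega(nk^{d-1})$ for convex programs in $\mathbb R^d$ with $n>(d+1)k$, in the same query model.

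In Section 6, Theorem 22, we show for $\delta\ge3$ that the term $k^{\delta+1}$ cannot be replaced by $k^{\delta+1-\varepsilon}$ for degenerate problems, unless the hyperclique hypothesis [14] fails. Together with Theorem 16, this gives a conditional answer to the algorithmic side of the question about nondegeneracy: for large $k$, degenerate problems are polynomially harder.

Several questions remain open. We do not know whether our time bounds can be attained without error, or whether the logarithms in Theorem 16 are needed when $k$ is close to $n$. Theorem 22 does not cover $\delta=2$. For general convex programs in $\mathbb R^d$, where $\delta\le d+1$, the number of queries lies between $nk^{d-1}$ and $nk^d$, up to constant factors.

## 2 Basics and Definitions

We write $G+h$ for $G\cup\{h\}$, and $[m]$ for $\{1,\dots,m\}$. We always assume $1\le k\le n=|H|$.

### 2.1 LP-type Problems and Violator Spaces

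▶ **Definition 1.** An *LP-type problem* consists of a finite set $H$ and a function $\omega$ from $2^H$ to a totally ordered set, such that for all $F\subseteq G\subseteq H$ and $h\in H$:

1. $\omega(F)\le\omega(G)$ (*monotonicity*);
2. if $\omega(F)=\omega(G)$ and $\omega(G+h)>\omega(G)$, then $\omega(F+h)>\omega(F)$ (*locality*).

The set of *violators* of $G$ is $V(G)=\{h\in H:\omega(G+h)>\omega(G)\}$.

We require locality at every value, including the smallest one. It follows that for $F\subseteq G$,
$$\omega(F)=\omega(G)\iff G\cap V(F)=\emptyset\iff V(F)=V(G).\tag{1}$$
In particular, every LP-type problem gives a violator space in the following sense [12].

▶ **Definition 2.** A *violator space* consists of a finite set $H$ and a map $V:2^H\to2^H$ such that $G\cap V(G)=\emptyset$ for all $G$, and such that $F\subseteq G$ and $G\cap V(F)=\emptyset$ imply $V(F)=V(G)$.

A *basis of* $G$ is an inclusion-minimal $B\subseteq G$ with $V(B)=V(G)$. A *basis* is a basis of some set, and its *level* is $|V(B)|$. The *dimension* is the largest size of a basis. The space is *nondegenerate* if every set has exactly one basis.

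If $E\subseteq F\subseteq G$ and $V(E)=V(G)$, then $V(F)=V(G)$ as well. All problems below have dimension at most $\delta$.

A *violation test* decides whether $h\in V(B)$ for a set $B$ with $|B|\le\delta$. We use the following result, which extends Clarkson's algorithm [6].

▶ **Theorem 3** (Gärtner, Matoušek, Rüst and Škovroň [12]). *In a violator space of fixed dimension, a basis of a given set $G$ can be found in expected time $O(|G|+1)$, where a violation test takes unit time.*

### 2.2 Optimal Removal

▶ **Definition 4.** An *optimal removal* is a set $K\subseteq H$ with $|K|\le k$ that minimizes $\omega(H\setminus K)$. A *query* presents a set $G\subseteq H$ and receives $\omega(G)$. Its *size* is $|G|$.

Our algorithms make only queries of size at most $\delta+1$. Two such queries implement a violation test. When we measure time, each such query and each comparison of two values takes unit time. When we count queries, all other computation is free.

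Call a basis *optimal* if it has the smallest value among the bases of level at most $k$.

▶ **Lemma 5.** *If $B$ is an optimal basis, then $V(B)$ is an optimal removal.*

**Proof.** By (1), $\omega(H\setminus V(B))=\omega(B)$. If $|K|\le k$, then a basis of $H\setminus K$ has all its violators in $K$. Its level is at most $k$, so $\omega(H\setminus K)\ge\omega(B)$. ◀

### 2.3 Random Samples

A *$p$-sample* of a set contains each element independently with probability $p$. The next lemma is a weighted form of the Sampling Lemma of Gärtner and Welzl [13].

▶ **Lemma 6.** *Let $R$ be a $p$-sample of $H$ in a violator space, with $0<p<1$. Then*
$$\mathbb E|V(R)|\le\delta/p\qquad\text{and}\qquad\mathbb E\sum_{h\in V(R)}|R+h|\le\delta n.$$

**Proof.** Call $h\in G$ *extreme* if $h\in V(G\setminus\{h\})$. An extreme element lies in every basis of $G$, so the number $x(G)$ of extreme elements is at most $\delta$.

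The map $(R,h)\mapsto(R+h,h)$ is a bijection from the pairs with $h\in V(R)$ to the pairs in which $h$ is extreme. The outcome $R$ is $(1-p)/p$ times as likely as the outcome $R+h$. Hence, for every function $f$,
$$\mathbb E\sum_{h\in V(R)}f(R+h)=\frac{1-p}{p}\,\mathbb E[x(R)f(R)].$$
Take $f(G)=1$ and $f(G)=|G|$. ◀

▶ **Lemma 7.** *Let $0<\lambda\le\ell$, and let $X$ be binomial with $Z$ trials and success probability $\lambda/\ell$. If $Z\le\ell$, then $\Pr[X>3\lambda]\le e^{-\lambda}$. If $Z>8\ell$, then $\Pr[X\le3\lambda]\le e^{-\lambda}$.*

**Proof.** In the first case $\mathbb E\,2^X\le e^\lambda$, and in the second case $\mathbb E\,2^{-X}\le e^{-4\lambda}$. Apply Markov's inequality and use $e^2<8<e^3$. ◀

## 3 An Upper Bound for All LP-type Problems

### 3.1 Groups and Conflict Lists

Let $m=8\delta k$. Assign each constraint independently and uniformly to one of $m$ *groups* $H_1,\dots,H_m$. For $U\subseteq[m]$, let $H_U=\bigcup_{i\in U}H_i$. Thus $H_U$ is a $(|U|/m)$-sample of $H$. The following two lemmas hold in every violator space.

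▶ **Lemma 8.** *Fix a basis $B$ of level at most $k$. With probability at least $7/8$, there is a set $U$ with $|U|=\delta$, $B\subseteq H_U$ and $V(H_U)=V(B)$.*

**Proof.** Expose the groups of the elements of $B$, and choose a set $U$ of size $\delta$ that contains them. The set $V(B)$ is disjoint from $B$, so it meets $H_U$ with probability at most $k\delta/m=1/8$. If it does not, then $V(H_U)=V(B)$ by Definition 2. ◀

▶ **Lemma 9.** *Let $|U|=\delta$ and $h\in V(H_U)$. Then there is a set $T\subset U$ with $|T|=\delta-1$ such that*
$$h\in V(H_T)\qquad\text{and}\qquad V(H_T+h)=V(H_U+h).$$

**Proof.** Let $B'$ be a basis of $H_U+h$. If $h\notin B'$, then $B'\subseteq H_U\subseteq H_U+h$ gives $V(H_U)=V(H_U+h)$. This is impossible because $h\in V(H_U)$.

So $B'\setminus\{h\}$ has at most $\delta-1$ elements, and it lies in $H_T$ for some $T\subset U$ of size $\delta-1$. From $B'\subseteq H_T+h\subseteq H_U+h$ we get $V(H_T+h)=V(H_U+h)$.

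Suppose that $h\notin V(H_T)$. Then $V(H_T)=V(H_T+h)=V(H_U+h)$, and this set is disjoint from $H_U$. Hence $V(H_U)=V(H_T)$, which contradicts $h\in V(H_U)$. ◀

Both of our algorithms start with the following **preprocessing**.

1. For every $U\subseteq[m]$ with $|U|\le\delta$, compute a basis $B_U$ of $H_U$. In an LP-type problem, also store its value.
2. For every $T\subseteq[m]$ with $|T|=\delta-1$, compute the *conflict list* $V(H_T)$ by testing all constraints against $B_T$.

By Theorem 3, the first step takes expected time $O(m^\delta(1+n/m))$. The second takes time $O(m^{\delta-1}n)$. Since $k\le n$, the total is $O(nk^{\delta-1})$.

By Lemma 9, for $|U|=\delta$ we can now find $V(B_U)$ by testing only the elements of the $\delta$ conflict lists $V(H_T)$, $T\subset U$. More generally, for any $Q\subseteq H$ we can find $V(B_U)\cap Q$ from the sublists $V(H_T)\cap Q$. This takes time linear in their total length, plus a constant. Duplicates are removed by marking constraints in an array.

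### 3.2 Time and Queries

▶ **Theorem 10.** *For every LP-type problem of dimension at most $\delta$, an optimal removal can be found with probability at least $7/8$ in expected time $O(nk^{\delta-1}+k^{\delta+1})$.*

**Proof.** After the preprocessing, compute $V(B_U)$ from the conflict lists for every $U$ of size $\delta$. Among the $B_U$ of level at most $k$, choose one of smallest value and return its violators. If there is none, return $\emptyset$.

By Lemma 8, with probability at least $7/8$ some $B_U$ has the same violators and the same value as a fixed optimal basis. The answer is then correct by Lemma 5.

By Lemma 6, each conflict list has expected length at most $\delta m/(\delta-1)\le2m$. So the work after the preprocessing takes expected time $O(m^{\delta+1})$. ◀

The objective function was needed only to choose among the solutions. We can therefore also list all possible outcomes of all removal rules.

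▶ **Corollary 11.** *In a violator space of dimension at most $\delta$, all sets $V(G)$ of size at most $k$ can be listed, with probability at least $2/3$, in expected time $O((nk^{\delta-1}+k^{\delta+1})\log(k+1))$.*

**Proof.** One run produces at most $\binom m\delta$ sets, and it produces each desired set with probability at least $7/8$. Hence there are at most $\frac87\binom m\delta$ desired sets. By a union bound, $O(\log(k+1))$ independent runs suffice. ◀

▶ **Theorem 12.** *For every LP-type problem of dimension at most $\delta$, an optimal removal can be found with probability at least $7/8$ using an expected number of $O(nk^{\delta-1})$ queries of size at most $\delta+1$.*

**Proof.** After the preprocessing, compute $\omega(H_T+h)$ for every $T$ of size $\delta-1$ and every $h\in V(H_T)$. By Theorem 3 and the second bound of Lemma 6, this takes $O(n)$ queries in expectation for each $T$.

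For $|U|=\delta$, Lemma 9 and (1) show that every $h\in V(H_U)$ satisfies
$$h\in V(H_T)\quad\text{and}\quad\omega(H_T+h)>\omega(H_U)\qquad\text{for some }T\subset U,\ |T|=\delta-1.$$
Conversely, this condition implies $h\in V(H_U)$ by monotonicity. So all sets $V(B_U)$ are determined without further queries, and we finish as in Theorem 10. ◀

## 4 An Upper Bound for Nondegenerate LP-type Problems

In this section the problem is nondegenerate. We reduce the term $k^{\delta+1}$ of Theorem 10 by computing the levels of only a few of the bases $B_U$.

### 4.1 Counting Bases

Both parts of the following lemma are standard; see [5, 7, 13]. We include the short proof.

▶ **Lemma 13.**

1. *There are at most $\binom{j+\delta-1}{\delta-1}$ bases of level exactly $j$.*
2. *If $F\subseteq H$ and $R$ is a $p$-sample of $F$, then $\Pr[|V(R)\cap F|>y]\le2^\delta e^{-py/2}$.*

**Proof.** A basis $D$ is the basis of $R$ exactly when $D\subseteq R$ and $R\cap V(D)=\emptyset$. For $D\subseteq F$, this has probability
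$$\pi_p(D)=p^{|D|}(1-p)^{|V(D)\cap F|}.$$
By nondegeneracy, these probabilities sum to one.

For the first part, take $F=H$ and $z=1-p$, and divide by $(1-z)^\delta$:
$$\sum_D\frac{z^{|V(D)|}}{(1-z)^{\delta-|D|}}=\frac1{(1-z)^\delta}.$$
Each summand is a power series with nonnegative coefficients and lowest term $z^{|V(D)|}$. Compare the coefficients of $z^j$.

For the second part, the inequality $1-p\le(1-p/2)^2$ gives
$$\pi_p(D)\le2^\delta(1-p/2)^{|V(D)\cap F|}\,\pi_{p/2}(D).$$
Sum over all $D$ with $|V(D)\cap F|>y$. ◀

### 4.2 The Algorithm

We first note that the preprocessing lets us solve the problem on any union of groups without looking inside the groups.

▶ **Lemma 14.** *After the preprocessing, given $S\subseteq[m]$ with $|S|\ge\delta$, we can find in expected time $O(|S|)$ a set $U\subseteq S$ of size $\delta$ such that $B_U$ is the basis of $H_S$.*

**Proof.** The function $S\mapsto\omega(H_S)$ defines an LP-type problem on $[m]$. Indeed, it is monotone, and by (1), $i$ violates $S$ exactly when $H_i$ meets $V(H_S)$, which gives locality. Its dimension is at most $\delta$, since a basis of $H_S$ meets at most $\delta$ groups.

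Its values on sets of size at most $\delta$ have been stored. Its value on a set of size $\delta+1$ is the largest value of a subset of size $\delta$. So a violation test takes constant time. Apply Theorem 3, and extend the resulting basis to a subset $U$ of $S$ of size $\delta$. Then $V(H_U)=V(H_S)$ by (1). ◀

Let
$$\lambda=\lceil8(\delta+4)\ln k\rceil.$$
We may assume that $k$ exceeds a suitable constant, since otherwise Theorem 10 suffices. In particular, $\lambda\le k$.

The algorithm proceeds in *rounds* with parameters $\ell=k,k/2,k/4,\dots$, for as long as $\ell\ge\lambda$. In a round, we set $p=\lambda/\ell$ and draw a $p$-sample $S$ of $[m]$ and a $p$-sample $Q$ of $H$. These are independent of each other and of all earlier choices. For every basis $B$, define
$$S_B=\{i\in S:H_i\cap V(B)=\emptyset\},\qquad D_B=\text{the basis of }H_{S_B},$$
and
$$Y_B=|V(D_B)\setminus V(B)|,\qquad Z_B=|V(B)\setminus V(D_B)|,\qquad X_B=|Q\cap(V(B)\setminus V(D_B))|.$$
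The basis $D_B$ is the reference solution mentioned in the introduction. Since $H_{S_B}\subseteq H\setminus V(B)$, we have
$$\omega(D_B)\le\omega(B),\qquad|V(D_B)|=|V(B)|+Y_B-Z_B.\tag{2}$$

The algorithm keeps a set of *candidates*, and it *records* some bases of level at most $k$.

1. Run the preprocessing. The candidates are the distinct bases $B_U$ with $|U|=\delta$, each stored with one such $U$. Record the basis of $H$.
2. Draw a $(\lambda/k)$-sample $Q_0$ of $H$. Discard every candidate $B$ with $|V(B)\cap Q_0|>3\lambda$.
3. In each round, treat every remaining candidate $B$ as follows.
   - (a) Compute $S_B$. If $|S_B|<\delta$, discard $B$. Otherwise compute $D_B$ and $X_B$, and discard $B$ if $X_B>3\lambda$.
   - (b) If $B$ has not been discarded, determine the level of $D_B$ exactly. Record $D_B$ if its level is at most $k$. Keep $B$ if and only if $k<|V(D_B)|\le k+\ell$.
4. Determine the levels of the remaining candidates, and record those of level at most $k$. Return the violators of a recorded basis of smallest value.

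We implement these steps with the conflict lists. For each sample, one pass over the lists extracts their intersections with $Q_0$, or with $H_S$ and $Q$. From these we obtain $V(B)\cap H_S$ and hence $S_B$. We obtain $D_B$ from Lemma 14, and $X_B$ by testing the elements of $V(B)\cap Q$ against $D_B$.

The basis $D_B$ is again of the form $B_U$ with $|U|=\delta$, so its level can be computed from the full conflict lists. We store this level and never compute it twice for the same basis. To recognize equal bases, we sort the $B_U$ once, in time $O(k^\delta\log k)$.

### 4.3 Analysis

▶ **Lemma 15.** *With probability $1-O(k^{-3})$, all of the following hold.*

1. *Every conflict list has length at most $m\lambda$.*
2. *Step 2 keeps all candidates of level at most $k$ and discards all candidates of level above $8k$.*
3. *In every round, every basis $B$ of level at most $8k$ satisfies $|S_B|\ge\delta$ and $Y_B\le\ell$.*
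4. *In every round, every basis $B$ of level at most $8k$ satisfies $X_B\le3\lambda$ if $Z_B\le\ell$, and $X_B>3\lambda$ if $Z_B>8\ell$.*

**Proof.** There are $O(k^\delta)$ lists and candidates, and $O(\log k)$ rounds. By Lemma 13(1), there are $O(k^\delta)$ bases of level at most $8k$, and this family does not depend on any random choice. Since $e^{-\lambda/8}\le k^{-\delta-4}$, it suffices to show that each individual condition fails with probability $O(e^{-\lambda/8})$.

For (1), apply Lemma 13(2) with $F=H$. The sampling rate is $(\delta-1)/m\ge1/m$.

For (2), condition on the groups and apply Lemma 7 with $\ell=k$. For (4), condition on the groups and on $S$. Then $X_B$ is binomial with $Z_B$ trials, and Lemma 7 applies again.

For (3), fix $B$ and expose only the groups of the elements of $V(B)$. At least $m-8k\ge m/2$ groups avoid $V(B)$. Now expose $S$. We have $mp\ge8\delta\lambda$, so Chernoff's inequality gives
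$$\Pr[|S_B|<mp/4]\le e^{-mp/16}\le e^{-\lambda}.$$
Suppose that $|S_B|\ge mp/4$. In particular, $|S_B|\ge\delta$. The groups of the elements of $F=H\setminus V(B)$ are still independent and uniform. Therefore $H_{S_B}$ is a sample of $F$ with rate $|S_B|/m\ge p/4$. As $Y_B=|V(H_{S_B})\cap F|$, Lemma 13(2) yields
$$\Pr[Y_B>\ell]\le2^\delta e^{-p\ell/8}=2^\delta e^{-\lambda/8}.\qquad◀$$

▶ **Theorem 16.** *For every nondegenerate LP-type problem of dimension at most $\delta$, an optimal removal can be found with probability at least $2/3$ in expected time $O(nk^{\delta-1}+k^\delta\log^3k)$.*

**Proof.** *Correctness.* Among the optimal bases, let $B^*$ be one of smallest level. By Lemma 8 and nondegeneracy, $B^*$ is a candidate in Step 1 with probability at least $7/8$. Assume this, and assume that the conditions of Lemma 15 hold. For large $k$, both happen with probability at least $2/3$.

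The basis $B^*$ survives Step 2. Consider a round that it enters, and put $D=D_{B^*}$. We claim that
$$|V(D)|\ge|V(B^*)|.$$
This is clear if $D$ has level above $k$. Otherwise $D$ is optimal by (2), and the claim follows from the choice of $B^*$.

By the claim and (2), we have $Z_{B^*}\le Y_{B^*}\le\ell$. Hence $X_{B^*}\le3\lambda$, and $B^*$ passes Step 3(a). Moreover, $|V(D)|\le k+\ell$. So in Step 3(b), either the optimal basis $D$ is recorded or $B^*$ is kept. If $B^*$ is kept in all rounds, it is recorded in Step 4. In each case the answer is correct.

*The band.* Suppose that the conditions of Lemma 15 hold up to and including the round with parameter $\ell$. All candidates in this round have level at most $8k$. If $B$ passes Step 3(a), then $Y_B\le\ell$ and $Z_B\le8\ell$, so
$$-\ell\le|V(B)|-|V(D_B)|\le8\ell.\tag{3}$$
If $B$ is also kept in Step 3(b), then
$$k-\ell<|V(B)|\le k+9\ell.\tag{4}$$

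Apply (4) to the preceding round, whose parameter is $2\ell$. It shows that every candidate entering the round with parameter $\ell$ has level within $18\ell$ of $k$. For the first round, this follows from the bound $8k$. By Lemma 13(1), there are $O(\ell k^{\delta-1})$ such candidates. This bound uses only the conditions of Lemma 15 that concern earlier random choices.

*Cost of Step 3(a).* Condition on all choices before the round, and suppose that they satisfy Lemma 15. Drawing the samples and extracting the sublists takes time $O(n+k^\delta\lambda)$.

Each element of a conflict list lies in $H_S$ with probability $p$, and in $Q$ with probability $p$. Also $\mathbb E|S|=pm$. The expected time for one candidate is thus $O(pm\lambda)=O(k\lambda^2/\ell)$. The total over the $O(\ell k^{\delta-1})$ candidates is $O(k^\delta\lambda^2)$.

*Cost of Step 3(b).* Let $\mathcal D$ be the family of all bases whose level is within $26\ell$ of $k$. This family is not random, and it has $O(\ell k^{\delta-1})$ members by Lemma 13(1) and $\ell\le k$.

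Under the conditions of Lemma 15, inequality (3) shows that every basis whose level is computed in this round belongs to $\mathcal D$. Such a basis is also contained in $H_S$. A fixed nonempty set is contained in $H_S$ with probability at most $p$. So the expected number of members of $\mathcal D$ contained in $H_S$ is at most
$$1+p|\mathcal D|=O(\lambda k^{\delta-1}).$$
Computing one level takes time $O(m\lambda)$. The total is again $O(k^\delta\lambda^2)$.

*Total cost.* Steps 1 and 2 take expected time $O(nk^{\delta-1}+k^\delta\lambda^2)$. The last round has $\ell<2\lambda$. By (4), it leaves $O(\lambda k^{\delta-1})$ candidates, so Step 4 takes time $O(n+k^\delta\lambda^2)$.

Whatever the groups and samples are, the whole algorithm takes expected time $O(nk^\delta\log k)$. The outcomes that violate Lemma 15 therefore contribute only $O(nk^{\delta-1})$ to the expectation. Summing over the $O(\log k)$ rounds gives
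$$O(nk^{\delta-1}+n\log k+k^\delta\log^3k).$$
The middle term is absorbed because $\delta\ge2$. ◀

## 5 Matching Lower Bounds for the Number of Queries

The lower bounds of this section allow queries of any size, charged by their size. We hide one solution among many false ones, each of which is spoiled by a single unknown constraint.

▶ **Lemma 17.** *Let $\mathcal A$ be a set of size $M\ge2$, and let $C\subseteq H$ have size $N\ge1$. Suppose that each partial function $\varphi:\mathcal A\to C$ defines an LP-type problem $\omega_\varphi$ on $H$, with the following properties.*

1. *For each $G$, either $\omega_\varphi(G)$ does not depend on $\varphi$, or there is an $A(G)\in\mathcal A$ such that $\omega_\varphi(G)$ depends only on whether $\varphi(A(G))$ is defined and lies in $G$.*
2. *There are distinct sets $K_A$, $A\in\mathcal A$, such that $K_A$ is the only optimal removal whenever $\varphi$ is undefined exactly at $A$.*

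*If an algorithm finds an optimal removal with probability at least $2/3$ for every $\varphi$, then for some $\varphi$ the expected total size of its queries is at least $MN/150$.*

**Proof.** Let $q$ bound the expected total query size on all these instances. Choose a total function $\varphi$ uniformly at random, and write $\varphi^A$ for $\varphi$ with the value at $A$ erased.

A query $G$ for which $A(G)$ is defined *probes* the pairs $(A(G),h)$ with $h\in G\cap C$. It *hits* $A$ if it probes $(A,\varphi(A))$. With the same coins, the runs on $\varphi$ and on $\varphi^A$ make the same queries up to and including the first hit of $A$.

Fix $A$, the coins and $\varphi^A$. Consider the longest initial part of the run on $\varphi^A$ that probes at most $N/10$ pairs $(A,h)$. This part does not depend on $\varphi(A)$, so it probes $(A,\varphi(A))$ with probability at most $1/10$. Consequently, the probability that the run on $\varphi$ hits $A$ while probing at most $N/10$ pairs $(A,h)$ in total is at most $1/10$.

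In the run on $\varphi$, the expected number of $A$ with more than $N/10$ probed pairs is at most $10q/N$. So an independent uniform $A\in\mathcal A$ is hit with probability at most $1/10+10q/(MN)$.

If $A$ is not hit, the outputs on $\varphi^A$ and on $\varphi$ agree. The output on $\varphi$ equals $K_A$ with probability at most $1/M\le1/2$. Correctness on $\varphi^A$ therefore implies
$$\frac23\le\frac1{10}+\frac{10q}{MN}+\frac12,$$
which gives $q\ge MN/150$. ◀

▶ **Theorem 18.** *Let $n\ge k+\delta$. Every algorithm that finds an optimal removal with probability at least $2/3$ in all nondegenerate LP-type problems of dimension at most $\delta$ needs, on some instance with $n$ constraints, queries of expected total size at least*
$$\frac{n-k-\delta+1}{150}\binom{k+\delta-1}{\delta-1}.$$
*For $n\ge2(k+\delta)$, this is $\Omega(nk^{\delta-1})$.*

**Proof.** Let $H=I\cup C$, where $I=[k+\delta-1]$ and $C$ consists of the remaining constraints. Let $\mathcal A$ be the family of subsets of $I$ of size $\delta-1$.

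For $G\subseteq H$, let $\operatorname{top}(G)$ consist of the $\delta$ largest elements of $G\cap I$, or of all of them if there are fewer. Given $\varphi$, define the *type* of $G$ by
$$t(G)=\begin{cases}\delta+1&\text{if }|G\cap I|\ge\delta,\\ \delta&\text{if }|G\cap I|=\delta-1\text{ and }\varphi(G\cap I)\text{ is defined and lies in }G,\\ |G\cap I|&\text{otherwise.}\end{cases}$$
Let
$$\omega_\varphi(G)=\Big(t(G),\sum_{i\in\operatorname{top}(G)}2^i\Big),$$
ordered lexicographically. Both coordinates are monotone in $G$.

The value of $G$ determines its type and the set $A=\operatorname{top}(G)$. These determine the violators:

- For type $\delta+1$, they are the elements of $I\setminus A$ larger than $\min A$.
- For type $\delta-1$, they are the elements of $I\setminus A$, together with $\varphi(A)$ if it is defined.
- For all other types, they are the elements of $I\setminus A$.

Hence locality holds. Let $\beta(G)=A+\varphi(A)$ for type $\delta$, and $\beta(G)=A$ otherwise. A subset of $G$ has the same value as $G$ exactly when it contains $\beta(G)$. So the problem is nondegenerate and has dimension at most $\delta$.

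Property 1 of Lemma 17 holds with $A(G)=G\cap I$ when $|G\cap I|=\delta-1$. For Property 2, note that removing at most $k$ constraints leaves at least $\delta-1$ elements of $I$. The remaining set has type $\delta-1$ exactly when we remove $K_A=I\setminus A$ for some $A$ at which $\varphi$ is undefined. All other removals leave a larger type. Now apply Lemma 17. ◀

A similar obstacle arises in convex optimization. Consider programs that minimize $\|x\|^2$ over $x\in\mathbb R^d$ subject to closed convex constraints, with value $\infty$ in case of infeasibility. Optima are unique, so these are LP-type problems, and Helly's theorem bounds their dimension by $d+1$.

▶ **Theorem 19.** *Let $d\ge2$ be fixed and $n>(d+1)k$. Finding an optimal removal in these convex programs with probability at least $2/3$ requires queries of expected total size $\Omega(nk^{d-1})$ in the worst case.*

**Proof.** Take the $dk$ constraints $x_i\ge\sqrt j$ for $i\in[d]$ and $j\in[k]$. Let $C$ consist of the other $n-dk>k$ constraints, which we now describe.

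Let $P$ be the set of points $(\sqrt{j_1},\dots,\sqrt{j_d})$ with $j_i\in\{0,\dots,k\}$ and squared norm at most $\tau=(d-1)k$. Let $\mathcal A\subseteq P$ consist of the points of squared norm exactly $\tau$. Then $|\mathcal A|=\binom{k+d-1}{d-1}$. The constraint $h\in C$ is
$$x\in\operatorname{conv}(P\setminus\varphi^{-1}(h)).$$
This set lies in the ball $\|x\|^2\le\tau$. The points of $\mathcal A$ are extreme points of the ball, so the set contains $A\in\mathcal A$ unless $\varphi(A)=h$.

For $G\subseteq H$, let $x(G)$ be the optimum subject to $G\setminus C$. If $G\cap C=\emptyset$ or $\|x(G)\|^2<\tau$, the value of $G$ is $\|x(G)\|^2$. If $G\cap C\ne\emptyset$ and $\|x(G)\|^2>\tau$, the value is $\infty$. In the remaining case, $x(G)\in\mathcal A$ is the only point of the ball that satisfies $G\setminus C$. The value is then $\infty$ if $\varphi(x(G))\in G$, and $\tau$ otherwise. This gives Property 1 of Lemma 17.

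Every removal leaves some constraint of $C$. Each removed coordinate constraint lowers $\|x(\cdot)\|^2$ by at most one on average, starting from $dk=\tau+k$. A finite value is therefore possible only by removing the $k$ coordinate constraints violated by some $A\in\mathcal A$, and only if $\varphi(A)$ is undefined. This gives Property 2. Finally, $|C|>n/(d+1)$, and Lemma 17 applies. ◀

## 6 A Conditional Lower Bound for Degenerate LP-type Problems

By Theorem 12, counting queries cannot explain the term $k^{\delta+1}$ in Theorem 10. We show that it reflects a computational obstacle.

In a $\delta$-uniform hypergraph, a *clique* will mean a set of $\delta+1$ vertices all of whose subsets of size $\delta$ are edges. We use the following case of the hypothesis of Lincoln, Vassilevska Williams and Williams [14], in its randomized form.

▶ **Hypothesis 20.** *For $\delta\ge3$ and $\varepsilon>0$, no bounded-error algorithm on the word RAM decides in time $O(N^{\delta+1-\varepsilon})$ whether a $\delta$-uniform hypergraph on $N$ vertices has a clique.*

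▶ **Lemma 21.** *Consider a $\delta$-uniform hypergraph on $W=[k+\delta+1]$ with at most one clique, and let $H\supseteq W$. There is an LP-type problem on $H$ of dimension at most $\delta$ in which an optimal removal has finite value exactly when the clique exists. In that case, the remaining vertices form the clique. Given an edge table, queries of size at most $\delta+1$ and comparisons take constant time.*

**Proof.** Call $G$ *good* if every subset of $G\cap W$ of size $\delta$ is an edge. A good set has at most $\delta+1$ vertices, since otherwise there would be several cliques. If it has exactly $\delta+1$, they form the clique $\Gamma$.

Let $\operatorname{top}(G)$ consist of the $\delta$ largest vertices in $G$, or of all its vertices if there are fewer. Put
$$\omega(G)=\sum_{i\in\operatorname{top}(G)}2^i\quad\text{if $G$ is good},\qquad\omega(G)=\infty\quad\text{otherwise}.$$
This function is monotone. A finite value is represented by the sorted list $\operatorname{top}(G)$, so small queries and comparisons take constant time.

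For locality, let $F\subseteq G$ have equal values. If the value is $\infty$, neither set has violators. Otherwise $\operatorname{top}(F)=\operatorname{top}(G)$, and there are two cases. If $F\cap W=G\cap W$, the violators clearly agree. If not, then $G\cap W=\Gamma$ and $F\cap W=\Gamma\setminus\{\min\Gamma\}$. Since the clique is unique, both sets have the violator set $W\setminus\Gamma$.

The only basis of a good set $G$ is $\operatorname{top}(G)$. The bases of the other sets are non-edges. So the dimension is at most $\delta$.

Removing at most $k$ constraints leaves at least $\delta+1$ vertices. The value is finite exactly when these vertices form the clique. ◀

The problem is degenerate because a set may contain many non-edges, each of which is a basis of it.

▶ **Theorem 22.** *Assume Hypothesis 20, and let $\delta\ge3$ and $\varepsilon>0$. No algorithm finds an optimal removal with probability at least $2/3$ in expected time $O(k^{\delta+1-\varepsilon})$ for all LP-type problems of dimension at most $\delta$ with $n=k+\delta+1$. The same holds for $n=\lceil k^c\rceil$, for every fixed rational $c>1$.*

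**Proof.** Suppose that such an algorithm exists, where without loss of generality $\varepsilon<1$. We are given a hypergraph on $N$ vertices, and we first isolate a clique in the manner of Valiant and Vazirani [19].

Take $\delta+1$ copies $W_0,\dots,W_\delta$ of the vertex set. A set of $\delta$ vertices from different copies is an edge if their originals are distinct and form an edge. The new hypergraph has a clique exactly when the given one does, and each of its cliques has one vertex in each copy.

For $i=0,\dots,\delta$ in turn, choose $j$ uniformly from $\{1,\dots,\lceil\log_2N\rceil+2\}$ and keep each vertex of $W_i$ independently with probability $2^{-j}$. Delete all edges at the vertices that are not kept.

Suppose that before step $i$ there is a clique, and that all cliques agree in $W_0,\dots,W_{i-1}$. Let $s\ge1$ be the number of vertices of $W_i$ that lie in cliques. With probability $\Omega(1/\log N)$, we have $1/4<s2^{-j}\le1/2$. In that case, exactly one of these $s$ vertices is kept with probability at least
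$$s2^{-j}(1-s2^{-j})\ge3/16.$$
Hence, if there is a clique at the start, exactly one remains with probability $\Omega((\log N)^{-\delta-1})$.

Set $k=(\delta+1)(N-1)$, and run the assumed algorithm on the problem of Lemma 21. The constraints in $H\setminus W$ need not be stored. If several cliques remain, we still answer queries by the formula for $\omega$. In every case, we stop the algorithm after ten times its expected time bound, and we accept only if the vertices outside its output form a clique.

We never accept wrongly. If exactly one clique remains, we accept with probability at least $2/3-1/10$. Repeating the whole procedure $O((\log N)^{\delta+1})$ times detects a clique with bounded error in time
$$O\big(N^\delta+N^{\delta+1-\varepsilon}(\log N)^{\delta+1}\big).$$
This contradicts Hypothesis 20. ◀

Theorems 18 and 22 together show, under Hypothesis 20 and for $\delta\ge3$, that the bound of Theorem 10 has the optimal exponent for every polynomial relation $n=\lceil k^c\rceil$ with rational $c>1$. For $c<2$, Theorem 16 solves the nondegenerate instances polynomially faster.
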